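\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Dc}{\Delta^{\!\rm c}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On lower semicontinuity of the loss of quantum conditional mutual information: nonlocal channels and uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov proved that the loss of the quantum conditional mutual information (QCMI) under local channels is lower semicontinuous on the set of pairs (state, channel) with finite output QCMI. We prove this for \emph{all} channels that never increase QCMI, and more generally for channels that increase it by at most a given constant and create none from product states. At every state with finite QCMI the semicontinuity is \emph{uniform} over the whole class of channels. Both facts follow from one explicit inequality.

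For states $\sigma\to\rho$ with finite QCMI we also identify the increment of the loss. Up to absolute and relative errors that vanish uniformly over the class, it is the loss at the operator $(\sqrt{\sigma}-\sqrt{\rho})^2$. This gives a necessary and sufficient condition for convergence of QCMI along sequences of such states.

For converging states and strongly converging channels on the conditioning system, we show that the change of QCMI is lower semicontinuous along all converging extensions with finite input and output QCMI if and only if the mutual information of the complementary channels converges to its value at the limit and this value is finite. The change is then continuous. All three results hold for any number of parties.
\end{abstract}

\tableofcontents

\section{Introduction}

The correlations between finite-dimensional systems $A_1,\dots,A_m$ that remain when a system $C$ is given are measured by the quantum conditional mutual information (QCMI)
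\begin{equation}\label{def}
\I(\rho)\doteq I(A_1\!:\ldots:\!A_m|C)_\rho=\sum_{k=1}^m H(A_k|C)_\rho-H(A_1\dots A_m|C)_\rho .
\end{equation}
For $m=2$ this is $I(A\!:\!B|C)$, and for trivial $C$ it is the quantum mutual information. In infinite dimensions the entropies in (\ref{def}) may be infinite, but $\I$ has a canonical lower semicontinuous extension to all states \cite{CMI}. For a channel $\Lambda$ from $A_1\dots A_mC$ to $A'_1\dots A'_mC'$ we study the \emph{loss}
\begin{equation}\label{loss}
\Delta(\rho,\Lambda)\doteq\I(\rho)-\I(\Lambda(\rho)),
\end{equation}
which is defined whenever at least one of the two terms is finite.

A difference of two lower semicontinuous functions need not be semicontinuous. Nevertheless, Shirokov \cite[Theorems 2 and 3]{Sh} proved the following statements, in which channels carry the topology of strong convergence.
\begin{itemize}
\item[(A)] For local channels $\Lambda=\Phi_1\otimes\dots\otimes\Phi_m\otimes\id_C$ the loss is lower semicontinuous in $(\rho,\Phi_1,\dots,\Phi_m)$ on the set where $\I(\Lambda(\rho))<+\infty$.
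\item[(B)] For channels acting only on $C$ and states with finite QCMI, the loss is lower semicontinuous wherever $H(\rho_C)$ is finite and continuous, and it is at least $-2(m-1)H(\rho_C)$.
\item[(C)] For channels on $C$ of Choi rank at most $k$ and states with finite QCMI, the loss is continuous and its modulus is at most $2(m-1)\log k$.
\end{itemize}
The proof of (A) dilates a converging sequence of local channels and writes the loss as a sum of QCMI terms by the chain rule. It therefore uses both locality and convergence of the channels, and it gives no estimate.

Later, an analogue of (A) was obtained for the relative entropy \cite{NM,RED}, and lower semicontinuity results were proved for the quantum discord, in which one party is measured \cite[Section 5.1]{Disc}. Continuity bounds for the output QCMI that do not depend on a local channel are known under dimension or energy constraints on the input \cite{CID}. For one-sided bounds on the entropy see \cite{SCB} and the references there.

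In this paper we strengthen each of (A), (B) and (C).

In Section 4.1 we show that monotonicity alone implies lower semicontinuity of the loss. Let $\Lambda_n$ be any channels that never increase QCMI. If $\rho_n\to\rho_0$ and $\Lambda_n(\rho_n)\to\omega_0$, and if the states $\Lambda_n(\rho_n)$ and $\omega_0$ have finite QCMI, then
\begin{equation}\label{i-1}
\liminf_{n\to\infty}\Delta(\rho_n,\Lambda_n)\geq \I(\rho_0)-\I(\omega_0).
\end{equation}
The channels need not be local and need not converge. Moreover, if $\rho_n\to\rho_0$ and all these states have finite QCMI, then
\begin{equation}\label{i-2}
\liminf_{n\to\infty}\;\inf_{\Lambda}\,[\Delta(\rho_n,\Lambda)-\Delta(\rho_0,\Lambda)]\geq0,
\end{equation}
where the infimum is over all such channels, with arbitrary output systems. No assumption is made on marginal entropies or energies. Both relations follow from an explicit bound (Theorem \ref{main}). To our knowledge, (\ref{i-2}) is new even for local channels acting on both parties.

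In Section 4.2 we sharpen the inequality (\ref{i-2}) to the asymptotic equality
\begin{equation}\label{i-3}
\Delta(\rho_n,\Lambda)-\Delta(\rho_0,\Lambda)=(1+o(1))\,\Delta\big((\sqrt{\rho_n}-\sqrt{\rho_0})^2,\Lambda\big)+o(1),
\end{equation}
valid under the same assumptions and uniformly in $\Lambda$. Here QCMI is extended to positive operators by homogeneity. Relation (\ref{i-3}) refines (\ref{i-2}) in the way that the Brezis--Lieb lemma \cite{BL} refines Fatou's lemma.

In Section 4.3 we replace the two sufficient conditions in (B) and (C) by a single necessary and sufficient condition on the channels and the marginal states of $C$. It follows that the loss in (B) is in fact continuous, and that its optimal lower bound is $-(m-1)H(\rho_C)$.

The main tool is developed in Section 3. We regard QCMI as an approximately quadratic function of a purifying vector. Its cross terms turn out to be bounded, independently of all dimensions, when one of the two vectors is dominated by a quantum Markov chain. This domination is preserved by every channel that never increases QCMI. Section 5 contains applications and a counterexample to a conjecture from \cite{Sh}.

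\section{Preliminaries}

All Hilbert spaces are separable and all logarithms are natural. We write $H$ for the von Neumann entropy and $h_2$ for the binary entropy, and we use that $h_2(p)\leq\min\{1,2\sqrt p\}$. States converge in the trace norm. Channels $\Lambda_n$ converge \emph{strongly} to $\Lambda_0$ if $\Lambda_n(\rho)\to\Lambda_0(\rho)$ for every state $\rho$. In this case $\id\otimes\Lambda_n(\omega_n)\to\id\otimes\Lambda_0(\omega_0)$ whenever $\omega_n\to\omega_0$.

QCMI and the functions $f$ built from it are extended to positive trace class operators by $f(c\rho)=cf(\rho)$ for $c>0$ and $f(0)=0$. For a vector $\chi$ of a composite system, not necessarily of unit norm, $\chi_S$ denotes the marginal of $\pr\chi$ on a subsystem $S$. If $f$ is defined on operators on $\H_S$, we put $f[\chi]\doteq f(\chi_S)$. Identity factors in tensor products are often omitted.

The \emph{canonical purification} of a state $\rho$ is $\psi_\rho=\sum_i\sqrt\rho\,|i\rangle\otimes|i\rangle$, where $\{|i\rangle\}$ is a fixed basis. The first marginal of $\psi_\sigma-\psi_\rho$ is $(\sqrt\sigma-\sqrt\rho)^2$, and the Powers--St\o rmer inequality \cite{PS} gives
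\begin{equation}\label{PS}
\|\psi_\sigma-\psi_\rho\|^2=\Tr(\sqrt\sigma-\sqrt\rho)^2\leq\|\sigma-\rho\|_1 .
\end{equation}
The \emph{Bures distance} $\beta(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$ satisfies $\beta(\rho,\sigma)^2\leq\|\rho-\sigma\|_1$. Let $\psi$ be a purification of $\rho$ whose marginal on the purifying system has an infinite-dimensional kernel. By Uhlmann's theorem \cite{Uh}, $\sigma$ has a purification $\theta$ in the same space with $\|\psi-\theta\|=\beta(\rho,\sigma)$.

The logarithm of a positive operator on a finite-dimensional space is taken to be zero on its kernel. The proof of the following lemma uses the Nussbaum--Szko\l a distribution \cite{NS}.

\begin{lemma}\label{log}
Let $\dim\H_S<+\infty$, let $\chi\in\H_S\otimes\K$ be nonzero, and let $\chi_S\leq\tau$. Put $\lambda=\Tr\tau/\|\chi\|^2$ and $G=\log\tau-\log\chi_S$. Then
$$
0\leq\langle\chi|G|\chi\rangle\leq\|\chi\|^2\log\lambda\qquad\text{and}\qquad\|G\chi\|\leq\|\chi\|(\log\lambda+2).
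$$
\end{lemma}

\begin{proof}
Let $\chi=\sum_i\sqrt{r_i}\,e_i\otimes g_i$ be a Schmidt decomposition and $\tau=\sum_jt_j\pr{f_j}$ a spectral decomposition, with $r_i,t_j>0$. Each $e_i$ lies in the support of $\tau$. Let $W$ be the random variable equal to $t_j/r_i$ with probability $r_i|\langle f_j|e_i\rangle|^2/\|\chi\|^2$. Then
$$
\langle\chi|G|\chi\rangle=\|\chi\|^2\,\mathbb E\log W,\qquad\|G\chi\|^2=\|\chi\|^2\,\mathbb E(\log W)^2 .
$$
We have $\mathbb EW\leq\lambda$. Also $\mathbb EW^{-1}=\Tr\chi_S^2\tau^{-1}/\|\chi\|^2\leq1$, because $\chi_S^{1/2}\tau^{-1}\chi_S^{1/2}\leq I$. The first claim follows by Jensen's inequality. Since $\lambda\geq1$ and $\log x\leq\sqrt x$, we have $|\log W|\leq\log\lambda+\sqrt{W/\lambda}+\sqrt{1/W}$. The second claim follows by Minkowski's inequality.
\end{proof}

\section{Extended QCMI as a function of a purification}

\subsection{Tripartite system}

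We use the following properties of the extended QCMI. They are established in \cite{CMI} and collected in \cite[Section 3]{Sh}. Relations between sums of nonnegative terms are understood in $[0,+\infty]$.
\begin{itemize}
\item[(P1)] $I(X\!:\!Y|Z)$ is nonnegative, lower semicontinuous, symmetric in $X$ and $Y$, and invariant under isometries on each system. It does not increase under a channel, or a compression by a finite rank projector, applied to $X$ or to $Y$.
\item[(P2)] $I(X\!:\!Y|Z)_\rho\leq2H(\rho_X)$ for any state $\rho$. If $\rho_n\to\rho_0$ and $H([\rho_n]_X)\to H([\rho_0]_X)<+\infty$, then $I(X\!:\!Y|Z)_{\rho_n}\to I(X\!:\!Y|Z)_{\rho_0}$. In particular, QCMI is continuous if $\dim\H_X<+\infty$.
\item[(P3)] Let $\Pi_{kl}=P_X^k\otimes P_Y^k\otimes P_Z^l$, where the factors are finite rank projectors increasing to the unit operators. Then $I(X\!:\!Y|Z)_\rho=\lim_k\lim_lI(X\!:\!Y|Z)_{\Pi_{kl}\rho\Pi_{kl}}$.
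\item[(P4)] The chain rule $I(XX'\!:\!Y|Z)=I(X\!:\!Y|Z)+I(X'\!:\!Y|XZ)$ holds for all states. For a pure state of $XYZ$ we have $I(X\!:\!Y|Z)=I(X\!:\!Y)$, and hence
\begin{equation}\label{pure}
I(X\!:\!Y)+I(X\!:\!Z)=I(X\!:\!YZ)=2H(\rho_X).
\end{equation}
\end{itemize}

In this subsection $q(\rho)=I(X\!:\!Y|Z)_\rho$ and $\K$ is an arbitrary auxiliary space. The next proposition controls the dependence of $q[\chi+\phi]-q[\phi]$ on $\phi$. It is written without subtractions because its terms may be infinite.

\begin{proposition}\label{key}
Let $\chi,\phi,\phi'\in\H_{XYZ}\otimes\K$ satisfy $\|\chi\|\leq1$ and $\|\phi\|,\|\phi'\|\leq2$. Suppose that $\chi_{XYZ}\leq\tau$, where $q(\tau)=0$ and $\Tr\tau\leq\lambda\|\chi\|^2$ for some $\lambda\geq1$. Then
$$
q[\chi+\phi]+q[\phi']\leq q[\chi+\phi']+q[\phi]+128\min\{\|\phi\|,\|\phi'\|\}+8(10+\log\lambda)\|\phi-\phi'\| .
$$
\end{proposition}

For a positive operator $\tau$ of a finite-dimensional system $XYZ$ put
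$$
L_\tau=\log\tau_{XYZ}+\log\tau_Z-\log\tau_{XZ}-\log\tau_{YZ},
$$
and write $L_\chi$ when $\tau=\chi_{XYZ}$. The four coefficients sum to zero. So the action of $L_\tau$ on the support of $\tau$ does not change when $\tau$ is rescaled, and $q[\chi]=\langle\chi|L_\chi|\chi\rangle$ for vectors of any norm.

\begin{proof}[Proof of Proposition \ref{key}]
We may assume that $\chi\neq0$. With $\Pi_{kl}$ as in (P3), put $\chi^{kl}=\Pi_{kl}\chi$ and $\tau^{kl}=\Pi_{kl}\tau\Pi_{kl}$, so that $\chi^{kl}_{XYZ}\leq\tau^{kl}$. We take $k$ and $l$ so large that $\|\chi^{kl}\|\geq\|\chi\|/2$.

For fixed $k$, properties (P2) and (P1) give
$$
\lim_lq(\tau^{kl})=q(P_X^kP_Y^k\,\tau\,P_X^kP_Y^k)\leq q(\tau)=0 .
$$
Apply Lemma \ref{markov} below to the states proportional to $\tau^{kl}$, and let $l\to\infty$ and then $N\to\infty$. This shows that
$$
\|L_{\tau^{kl}}\chi^{kl}\|^2\leq\Tr\tau^{kl}L_{\tau^{kl}}^2\to0\quad\text{as }l\to\infty .
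$$
Lemma \ref{log}, applied to each of the four marginals, gives
$$
\|(L_{\tau^{kl}}-L_{\chi^{kl}})\chi^{kl}\|\leq4\big(\log(\Tr\tau/\|\chi^{kl}\|^2)+2\big).
$$
Therefore
\begin{equation}\label{grad}
\limsup_k\,\limsup_l\|L_{\chi^{kl}}\chi^{kl}\|\leq4(\log\lambda+2).
\end{equation}

Now apply Lemma \ref{exp} below to the pairs $(\chi^{kl},\Pi_{kl}\phi)$ and $(\chi^{kl},\Pi_{kl}\phi')$. The remainders are at most $64\|\phi\|$ and $64\|\phi'\|$. On subtraction the term $q[\chi^{kl}]$ cancels, and we get
\begin{align*}
q[\Pi_{kl}(\chi+\phi)]+q[\Pi_{kl}\phi']\leq{}& q[\Pi_{kl}(\chi+\phi')]+q[\Pi_{kl}\phi]\\
&+64(\|\phi\|+\|\phi'\|)+2\|\phi-\phi'\|\,\|L_{\chi^{kl}}\chi^{kl}\| .
\end{align*}
Let $l\to\infty$ and then $k\to\infty$, using (P3) and (\ref{grad}). It remains to note that $\|\phi\|+\|\phi'\|\leq2\min\{\|\phi\|,\|\phi'\|\}+\|\phi-\phi'\|$.
\end{proof}

The first of the two lemmas just used is in the spirit of the quasi-linearity of the map $x\mapsto x\log|x|$, exploited by Kalton and Peck \cite{KP}.

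\begin{lemma}\label{exp}
If $\dim\H_{XYZ}<+\infty$, then for all $\chi,\phi\in\H_{XYZ}\otimes\K$
$$
\big|\,q[\chi+\phi]-q[\chi]-q[\phi]-2\operatorname{Re}\langle\phi|L_\chi|\chi\rangle\big|\leq32\|\chi\|\|\phi\|+16\|\phi\|^2 .
$$
\end{lemma}

\begin{proof}
Let $a=\|\chi\|$, $c=\|\phi\|$ and $s=a+c$. We may assume that $a,c>0$. The operator
$$
\omega=\frac sa\pr\chi+\frac sc\pr\phi
$$
has trace $s^2$. It dominates $\pr\zeta$ for $\zeta=\chi$, for $\zeta=\phi$ and, by the Cauchy--Schwarz inequality, for $\zeta=\chi+\phi$. Put $L=L_{\omega_{XYZ}}$. Two logarithms enter $L$ with each sign, so Lemma \ref{log} gives
$$
|\langle\zeta|L|\zeta\rangle-q[\zeta]|\leq2\|\zeta\|^2\log(s^2/\|\zeta\|^2)
$$
for these three vectors, where the right side is zero if $\zeta=0$. For $\zeta=\chi$ the right side equals $4a^2\log(1+c/a)\leq4ac$, and the same bound $4ac$ holds for $\zeta=\phi$. For $\zeta=\chi+\phi$ it is at most $2(s^2-\|\zeta\|^2)\leq8ac$. Expanding the quadratic form of $L$, we obtain
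$$
\big|\,q[\chi+\phi]-q[\chi]-q[\phi]-2\operatorname{Re}\langle\phi|L|\chi\rangle\big|\leq16ac .
$$
Finally, Lemma \ref{log} gives $\|(L-L_\chi)\chi\|\leq4a(2\log(1+c/a)+2)\leq8(a+c)$. So replacing $L$ by $L_\chi$ adds at most $16c(a+c)$.
\end{proof}

It is known that $L_\tau=0$ for a full rank state with $q(\tau)=0$, see \cite{Ru}. Truncating $Z$ may destroy the Markov property, so we need a stable form of this fact.

\begin{lemma}\label{markov}
If $\dim\H_{XYZ}<+\infty$, then for every state $\tau$ of $XYZ$ and every $N\in\mathbb N$
$$
2\sqrt{N\Tr\tau L_\tau^2}\leq N^2q(\tau)+2\log\dim\H_X+48 .
$$
\end{lemma}

\begin{proof}
Let $\theta$ purify $\tau$, and put $v(\tau)=\|L_\tau\theta\|=(\Tr\tau L_\tau^2)^{1/2}$. We may assume that $v(\tau)>0$. For $t\in(0,1]$ apply Lemma \ref{exp} to $\chi=\theta$ and $\phi=-tL_\tau\theta/v(\tau)$. We have $q[\theta+\phi]\geq0$, and $q[\phi]\leq2t^2\log\dim\H_X$ by (P2). Hence
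\begin{equation}\label{v}
2v(\tau)\leq q(\tau)/t+2t\log\dim\H_X+48 .
\end{equation}
On the vector $\theta^{\otimes N}$ the operator $L_{\tau^{\otimes N}}$ acts as the sum of $N$ copies of $L_\tau$. So
$$
v(\tau^{\otimes N})^2=Nv(\tau)^2+N(N-1)q(\tau)^2\geq Nv(\tau)^2 .
$$
The claim follows from (\ref{v}) for the state $\tau^{\otimes N}$ with $t=1/N$.
\end{proof}

\subsection{Multipartite system}

Fix $m\geq2$ and write $A=A_1\dots A_m$ and $A_{<k}=A_1\dots A_{k-1}$. The extension of (\ref{def}) is
\begin{equation}\label{sum}
\I(\rho)=\sum_{k=2}^mI(A_k\!:\!A_{<k}|C)_\rho .
\end{equation}
It is lower semicontinuous and symmetric in $A_1,\dots,A_m$, it does not increase under local channels on these systems, and it satisfies the analogue of (P3) \cite[Section 3.2]{Sh}. We use the same symbol $\I$ for an output system $A'C'=A_1'\dots A_m'C'$.

For positive operators with $\Tr(\varrho+\varsigma)=1$ and $\Tr\varsigma=p$ we have
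\begin{equation}\label{aa}
\I(\varrho)+\I(\varsigma)-h_2(p)\leq\I(\varrho+\varsigma)\leq\I(\varrho)+\I(\varsigma)+(m-1)h_2(p).
\end{equation}
This is stated in \cite[Section 3.2]{Sh} for finite values. The analogue of (P3) carries it from finite dimensions to all operators, with infinite values allowed.

A \emph{local projector of size $d$} is an operator $P=P_1\otimes\dots\otimes P_m\otimes I_C$, where the $P_k$ are nonzero projectors on $\H_{A_k}$ and $d=\prod_k\rank P_k<+\infty$. We put $P^\perp=I-P$. A channel $\Lambda:AC\to A'C'$ is called \emph{non-generating} if $\I(\Lambda(\alpha_1\otimes\dots\otimes\alpha_m\otimes\alpha_C))=0$ for all product states.

\begin{proposition}\label{key+}
Let $\Lambda$ be a non-generating channel with a Stinespring isometry $V:\H_{AC}\to\H_{A'C'F}$, and let $P$ be a local projector of size $d$. Let $\chi\in\H_{ACR}$ satisfy $P\chi=\chi$ and $\|\chi\|\leq1$. Then for all $\phi,\phi'\in\H_{A'C'FR}$ of norm at most $2$
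\begin{align*}
\I[V\chi+\phi]+\I[\phi']\leq{}&\I[V\chi+\phi']+\I[\phi]\\
&+(m-1)\big(128\min\{\|\phi\|,\|\phi'\|\}+16(5+\log d)\|\phi-\phi'\|\big).
\end{align*}
\end{proposition}

\begin{proof}
Averaging $\chi_{AC}$ over the $d^2$ Weyl unitaries on the range of $P_1\otimes\dots\otimes P_m$ gives $d^{-1}P_1\otimes\dots\otimes P_m\otimes\chi_C$. One of these unitaries is the identity, so
$$
\chi_{AC}\leq\tau\doteq d\,P_1\otimes\dots\otimes P_m\otimes\chi_C,\qquad\Tr\tau=d^2\|\chi\|^2 .
$$
Hence $(V\chi)_{A'C'}\leq\Lambda(\tau)$. Since $\I(\Lambda(\tau))=0$, every term of (\ref{sum}) vanishes at $\Lambda(\tau)$. Apply Proposition \ref{key} with $X=A_k'$, $Y=A'_{<k}$, $Z=C'$ and $\lambda=d^2$, including all other systems in $\K$. Summation over $k=2,\dots,m$ gives the claim.
\end{proof}

We also need to split a state by a local projector.

\begin{lemma}\label{split}
If $\sigma$ is a state, $P$ is a local projector and $p=\Tr P^\perp\sigma$, then
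$$
\I(P\sigma P)+\I(P^\perp\sigma P^\perp)\leq\I(\sigma)+h_2(p)+mp .
$$
\end{lemma}

\begin{proof}
Let $U_k=2P_k-I$ and $\Theta_k(\varrho)=\frac12(\varrho+U_k\varrho U_k)$. Unitary invariance and (\ref{aa}) give $\I(\Theta_k(\varrho))\geq\I(\varrho)-\Tr\varrho$ for any positive $\varrho$. The local channel $\Theta=\Theta_1\circ\dots\circ\Theta_m$ is the pinching by $2^m$ product projectors, one of which is $P$. So $\Theta(\sigma)=P\sigma P+\Theta(P^\perp\sigma P^\perp)$. By monotonicity and (\ref{aa}),
\begin{align*}
\I(\sigma)\geq\I(\Theta(\sigma))&\geq\I(P\sigma P)+\I(\Theta(P^\perp\sigma P^\perp))-h_2(p)\\
&\geq\I(P\sigma P)+\I(P^\perp\sigma P^\perp)-mp-h_2(p).\qedhere
\end{align*}
\end{proof}

\section{The loss of QCMI under local and nonlocal channels}

\subsection{Uniform lower semicontinuity}

For $b\geq0$ let $\M_b$ be the class of all non-generating channels $\Lambda$ from $AC$ to arbitrary systems $A_1'\dots A_m'C'$ such that
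\begin{equation}\label{Mb}
\I(\Lambda(\rho))\leq\I(\rho)+b\quad\text{for all states }\rho .
\end{equation}
For $b=0$, condition (\ref{Mb}) already implies that $\Lambda$ is non-generating. Thus $\M_0$ consists of \emph{all channels that never increase QCMI}.

\begin{example}
The class $\M_0$ contains all local channels. By (\ref{sum}) and the chain rule it contains the transfer of a subsystem from a party $A_k$ to $C$. It also contains LOCC protocols among $A_1,\dots,A_m$, with any finite number of rounds and outcomes, whose transcript is appended to $C$. This is the monotonicity behind the squashed entanglement \cite{CW,Yang}. Lower semicontinuity of $\I$ shows that $\M_b$ is closed under strong limits, so limits of such protocols are included.

By statement (C) of the Introduction, a channel $\Phi_1\otimes\dots\otimes\Phi_m\otimes\Phi_C$ belongs to $\M_b$ with $b=2(m-1)\log k$ if $\Phi_C$ has Choi rank at most $k$.
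\end{example}

\begin{theorem}\label{main}
\emph{A)} Let $\Lambda\in\M_b$, let $\sigma$ be any input state and $\omega$ any state of the output system. Let $P$ be a local projector of size $d$ and $p=\Tr P^\perp\sigma$. Then
\begin{equation}\label{bound}
\I(P\sigma P)+\I(\Lambda(\sigma))\leq\I(\sigma)+\I(\omega)+(130m+b)\sqrt p+16m(5+\log d)\,\beta(\Lambda(\sigma),\omega).
\end{equation}

\noindent\emph{B)} For every state $\rho$, every real $M<\I(\rho)$ and every $b\geq0$ there is $\varepsilon>0$ such that
$$
\Delta(\sigma,\Lambda)\geq M-\I(\omega)
$$
for all $\Lambda\in\M_b$ and all states $\sigma$, $\omega$ with $\|\sigma-\rho\|_1\leq\varepsilon$, $\|\Lambda(\sigma)-\omega\|_1\leq\varepsilon$ and $\I(\Lambda(\sigma))<+\infty$.\smallskip

\noindent\emph{C)} Let $\Lambda$ be a non-generating channel. The function $\Delta(\cdot,\Lambda)$ is lower semicontinuous on the set of states with finite QCMI if and only if $\Lambda\in\M_b$ for some $b$.
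\end{theorem}

Part B with $\omega=\omega_0$ gives relation (\ref{i-1}) for any sequence $\{\Lambda_n\}\subset\M_b$. If $\rho_n\to\rho_0$ and $\Lambda_n\to\Lambda_0$ strongly, then $\Lambda_n(\rho_n)\to\Lambda_0(\rho_0)$. So, for fixed output systems, the loss is jointly lower semicontinuous on the set
$$
\{(\rho,\Lambda)\,|\,\Lambda\in\M_b,\ \I(\Lambda(\rho))<+\infty\}.
$$
Restricted to local channels, this is Theorems 2A and 3A of \cite{Sh}.

If $\I(\rho)<+\infty$ and $\eta>0$, then part B with $M=\I(\rho)-\eta$ and $\omega=\Lambda(\rho)$ gives a \emph{single} neighbourhood of $\rho$ in which
\begin{equation}\label{equi}
\Delta(\sigma,\Lambda)\geq\Delta(\rho,\Lambda)-\eta\quad\text{for all }\Lambda\in\M_b,
\end{equation}
whenever the left side is defined. This implies (\ref{i-2}).

\begin{proof}
A) Let $\psi\in\H_{ACR}$ be a purification of $\sigma$ such that $\psi_R$ has an infinite-dimensional kernel, and let $V$ be a Stinespring isometry of $\Lambda$. Put $\beta=\beta(\Lambda(\sigma),\omega)$ and choose a purification $\theta$ of $\omega$ with $\|V\psi-\theta\|=\beta$. Apply Proposition \ref{key+} to
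$$
\chi=P\psi,\qquad\phi=VP^\perp\psi,\qquad\phi'=\theta-V\chi .
$$
Here $\|\phi\|=\sqrt p$, $\|\phi'\|\leq2$ and $\|\phi-\phi'\|=\beta$. Dropping the nonnegative term $\I[\phi']$, we get
$$
\I(\Lambda(\sigma))\leq\I(\omega)+\I(\Lambda(P^\perp\sigma P^\perp))+(m-1)\big(128\sqrt p+16(5+\log d)\beta\big).
$$
By (\ref{Mb}) and Lemma \ref{split},
$$
\I(P\sigma P)+\I(\Lambda(P^\perp\sigma P^\perp))\leq\I(\sigma)+h_2(p)+(m+b)p\leq\I(\sigma)+(2+m+b)\sqrt p .
$$
Add $\I(P\sigma P)$ to both sides of the first inequality and use the second. This gives (\ref{bound}).\smallskip

B) Take $\eta>0$ with $M+2\eta<\I(\rho)$. Let $P$ run through local projectors increasing to the unit operator. By lower semicontinuity of $\I$, one of them satisfies
$$
\I(P\rho P)>M+2\eta\qquad\text{and}\qquad(130m+b)\sqrt{\Tr P^\perp\rho}<\eta .
$$
Fix this $P$ and let $d$ be its size. Again by lower semicontinuity, there is $\varepsilon>0$ such that both inequalities hold with $\rho$ replaced by any $\sigma$ with $\|\sigma-\rho\|_1\leq\varepsilon$. Decrease $\varepsilon$ so that $16m(5+\log d)\sqrt\varepsilon\leq\eta$, and apply (\ref{bound}).\smallskip

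C) Sufficiency follows from (\ref{equi}). Suppose that (\ref{Mb}) fails for every $b$. Then there are states $\sigma_j$ with $\I(\sigma_j)<+\infty$ and $\I(\Lambda(\sigma_j))\geq\I(\sigma_j)+j^2$. Let $\tau$ be a product state and $\rho_j=(1-1/j)\tau+\sigma_j/j$. By (\ref{aa}), $\I(\rho_j)<+\infty$ and $\Delta(\rho_j,\Lambda)\leq m-j$. But $\rho_j\to\tau$ and $\Delta(\tau,\Lambda)=0$.
\end{proof}

\begin{remark}
The uniform relation (\ref{equi}) fails at \emph{every} state with $\I(\rho)=+\infty$. Indeed, take local truncation channels $\Pi_n$, finite-dimensional at the output of each $A_k$, such that $\Pi_n\circ\Pi_n=\Pi_n$ and $\Pi_n\to\id$. Then $\Pi_n(\rho)\to\rho$ and $\Delta(\Pi_n(\rho),\Pi_n)=0$, while $\Delta(\rho,\Pi_n)=+\infty$.
\end{remark}

\begin{remark}
The numerical constants in (\ref{bound}) are not optimized, but a term of order $\beta\log d$ is necessary. Take $m=2$, trivial $C$ and $\Lambda=\id$. Let $\sigma$ and $\omega$ be given by the vectors $\cos t\,|00\rangle+r^{-1/2}\sin t\sum_{i=1}^r|ii\rangle$ with $t=\pi/4$ and $t=\pi/4-s$, where $0<s<\pi/4$. Then $p=0$ for a local projector of size $(r+1)^2$, $\beta\leq s$, and $\I(\sigma)-\I(\omega)\geq\sin(2s)\log r$.
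\end{remark}

\subsection{The increment of the loss}

The next theorem identifies the term that is missing from (\ref{equi}).

\begin{theorem}\label{BL}
Let $\rho$ be a state with $\I(\rho)<+\infty$, and let $b\geq0$ and $\eta\in(0,1]$. There is $\varepsilon>0$ with the following property. If $\sigma$ is a state with $\I(\sigma)<+\infty$ and $\|\sigma-\rho\|_1\leq\varepsilon$, then $\delta=(\sqrt\sigma-\sqrt\rho)^2$ has finite QCMI and
$$
|f(\sigma)-f(\rho)-f(\delta)|\leq\eta\,(1+|f(\delta)|)
$$
for both $f=\Delta(\cdot,\Lambda)$ and $f=\I\circ\Lambda$, for every $\Lambda\in\M_b$.
\end{theorem}

For $f=\Delta(\cdot,\Lambda)$ this is the precise meaning of (\ref{i-3}). Note that $\Tr\delta\leq\varepsilon$, and that neither $\delta$ nor $\varepsilon$ depends on the channel.

\begin{proof}
For vectors $\phi,\xi\in\H_{ACR}$ and $\zeta=\eta^{1/2}\phi-\eta^{-1/2}\xi$ we have
\begin{equation}\label{par}
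\pr{\phi+\xi}+\pr\zeta=(1+\eta)\pr\phi+(1+\eta^{-1})\pr\xi .
\end{equation}
Together with (\ref{aa}), this shows that $\mathcal D=\{\phi\,|\,\I[\phi]<+\infty\}$ is a linear space. Let $f$ be any of the functions in the theorem. By (\ref{Mb}) and (\ref{aa}), positive operators with finite QCMI satisfy
\begin{equation}\label{f}
-b\Tr\varrho\leq f(\varrho)\leq\I(\varrho)+b\Tr\varrho,\qquad|f(\varrho+\varsigma)-f(\varrho)-f(\varsigma)|\leq m\Tr(\varrho+\varsigma).
\end{equation}
Let $\phi,\xi\in\mathcal D$. The trace of (\ref{par}) is at most $2\eta^{-1}(\|\phi\|^2+\|\xi\|^2)$. Applying (\ref{f}) to both sides of (\ref{par}), we obtain
$$
f[\phi+\xi]\leq(1+\eta)f[\phi]+2\eta^{-1}\I[\xi]+4(m+b)\eta^{-1}(\|\phi\|^2+\|\xi\|^2).
$$
The same inequality for the pair $(\phi+\xi,-\xi)$ gives a bound in the other direction. Together they yield
\begin{equation}\label{tri}
|f[\phi+\xi]-f[\phi]|\leq\eta|f[\phi]|+2\eta^{-1}\I[\xi]+12(m+b)\eta^{-1}(\|\phi\|^2+\|\xi\|^2).
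\end{equation}

Now let $\phi=\psi_\sigma-\psi_\rho$ be the difference of the canonical purifications. Then $\phi\in\mathcal D$, $\phi_{AC}=\delta$ and $\|\phi\|^2\leq\varepsilon$ by (\ref{PS}). For a local projector $P$ of size $d$ put $\chi=P\psi_\rho$ and $\xi=P^\perp\psi_\rho$. By Lemma \ref{split}, $\chi,\xi\in\mathcal D$ and
$$
\I[\xi]\leq\I(\rho)-\I(P\rho P)+h_2(\|\xi\|^2)+m\|\xi\|^2 .
$$
Since $\I$ is lower semicontinuous, both $\|\xi\|$ and $\I[\xi]$ tend to zero as $P$ increases to the unit operator.

We have $\psi_\rho=\chi+\xi$ and $\psi_\sigma=\chi+(\xi+\phi)$, where $\|\xi+\phi\|\leq2$. Apply Proposition \ref{key+} to the pair $V(\xi+\phi)$, $V\xi$ in both orders, once for $\Lambda$ and once for the identity channel. All terms are finite, and we get
$$
|f(\sigma)-f(\rho)-f[\xi+\phi]+f[\xi]|\leq2m\big(128\|\xi\|+16(5+\log d)\sqrt\varepsilon\big).
$$
Combining this with (\ref{f}) and (\ref{tri}) gives
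\begin{align*}
|f(\sigma)-f(\rho)-f(\delta)|\leq\eta|f(\delta)|&+\big\{3\eta^{-1}\I[\xi]+13(m+b)\eta^{-1}\|\xi\|^2+256m\|\xi\|\big\}\\
&+\big\{12(m+b)\eta^{-1}\varepsilon+32m(5+\log d)\sqrt\varepsilon\big\}.
\end{align*}
First choose $P$ so that the first brace is at most $\eta/2$. Then choose $\varepsilon$ so that the second is at most $\eta/2$. Neither choice depends on $\Lambda$ or $\sigma$.
\end{proof}

\subsection{Channels on the conditioning system}

An arbitrary channel $\Phi:C\to C'$ may increase QCMI without bound, so a condition on the marginal state $\rho_C$ is needed. Following \cite{Sh}, we write $\Dc(\rho,\Phi)=\Delta(\rho,\id_A\otimes\Phi)$. In this subsection the systems $A_1,\dots,A_m$ are infinite-dimensional.

Let $\psi\in\H_{RC}$ purify a state $\varrho$ of $C$, and let $\theta\in\H_{RC'E}$ purify $\id_R\otimes\Phi(\pr\psi)$. The quantity
$$
J(\varrho,\Phi)\doteq I(R\!:\!E)_\theta=I(R\!:\!E|C')_\theta
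$$
does not depend on the purifications. It is the mutual information of the complementary channel at the state $\varrho$.

Let $\varrho_n\to\varrho_0$ be states of $C$, let $\Phi_n\to\Phi_0$ strongly, and put $J_n=J(\varrho_n,\Phi_n)$. With canonical purifications at both steps we have $\theta_n\to\theta_0$, so $\liminf_nJ_n\geq J_0$. Define the jump
$$
\gamma=\limsup_{n\to\infty}J_n-J_0\ \text{ if }J_0<+\infty,\qquad\gamma=+\infty\ \text{ otherwise}.
$$
Call a sequence $\{\rho_n\}_{n\geq0}$ of states of $AC$ \emph{admissible} if $\rho_n\to\rho_0$ and, for all $n\geq0$, $[\rho_n]_C=\varrho_n$ and both $\rho_n$ and $\id_A\otimes\Phi_n(\rho_n)$ have finite QCMI. For such a sequence put
$$
D_n=\Dc(\rho_n,\Phi_n)-\Dc(\rho_0,\Phi_0).
$$

\begin{theorem}\label{cond}
\emph{A)} If $\I(\rho)$ and $J=J(\rho_C,\Phi)$ are finite, then
$$
-(m-1)\min\{J,H(\rho_C)\}\leq\Dc(\rho,\Phi)\leq J .
$$

\noindent\emph{B)} Every admissible sequence satisfies
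$$
-(m-1)\gamma\leq\liminf_{n\to\infty}D_n\leq\limsup_{n\to\infty}D_n\leq\gamma .
$$

\noindent\emph{C)} For any sequences $\{\varrho_n\}$ and $\{\Phi_n\}$ as above, there is an admissible sequence with $\limsup_nD_n=\gamma$, and there is one with $\liminf_nD_n\leq-(m-1)\gamma/2$.
\end{theorem}

Parts B and C give the largest upward jump exactly and the largest downward jump up to a factor of two. They show that the following statements are equivalent:
\begin{itemize}
\item $\liminf_nD_n\geq0$ for every admissible sequence;
\item $\lim_nD_n=0$ for every admissible sequence;
\item $\lim_nJ(\varrho_n,\Phi_n)=J(\varrho_0,\Phi_0)<+\infty$.
\end{itemize}
By (P2) the last condition holds if $H(\varrho_n)\to H(\varrho_0)<+\infty$, which is the hypothesis of statement (B). It also holds if the entropy exchange $H([\theta_n]_E)$ tends to $H([\theta_0]_E)<+\infty$. This includes the hypothesis of statement (C), since $\rank[\theta_n]_E$ does not exceed the Choi rank of $\Phi_n$.

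The bound $-(m-1)H(\rho_C)$ in part A is attained when $A_1,\dots,A_m$ and $C$ hold copies of one classical variable and $\Phi$ discards $C$.

\begin{proof}
A) Let $\psi\in\H_{ARC}$ purify $\rho$, and let $\theta\in\H_{ARC'E}$ purify $\id_{AR}\otimes\Phi(\pr\psi)$. Up to an isometry on $E$, the vector $\theta$ is the image of $\psi$ under a Stinespring isometry $C\to C'E$. Let $A_k^{\rm c}$ be the system $A$ without $A_k$, and put
$$
u_k=I(A_k\!:\!E|C')_\theta,\qquad w_k=I(A_k^{\rm c}\!:\!E|A_kC')_\theta,\qquad v=I(R\!:\!E|AC')_\theta .
$$
The system $AR$ purifies $\rho_C$, so the chain rule gives
\begin{equation}\label{J}
J=u_k+w_k+v\quad\text{for every }k .
\end{equation}
Expanding $I(A_k\!:\!A_{<k}E|C')$ in two ways gives
$$
I(A_k\!:\!A_{<k}|C'E)+u_k=I(A_k\!:\!A_{<k}|C')+I(A_k\!:\!E|A_{<k}C').
$$
Sum over $k=2,\dots,m$. The last terms add up to $w_1$. Since $\I(\rho)$ and all terms of (\ref{J}) are finite, we obtain
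\begin{equation}\label{Dc}
\Dc(\rho,\Phi)=w_1-\sum_{k=2}^mu_k=I(A\!:\!E|C')_\theta-\sum_{k=1}^mI(A_k\!:\!E|C')_\theta .
\end{equation}
Hence $-(m-1)J\leq\Dc(\rho,\Phi)\leq J$. Now label the parties so that $I(A_1\!:\!C)_\rho$ is the largest of the numbers $I(A_k\!:\!C)_\rho$. For $k\geq2$, relation (\ref{pure}) and monotonicity give $I(A_1\!:\!C)+I(A_k\!:\!C)\leq2H(\rho_C)$. So $u_k\leq I(A_k\!:\!C'E)_\theta=I(A_k\!:\!C)_\rho\leq H(\rho_C)$, which proves the remaining bound.\smallskip

B) We use the method of \cite{DJ,Sh}, in which jumps of lower semicontinuous summands are bounded by the jump of their sum. We may assume that $\gamma<+\infty$, so that (\ref{Dc}) holds for $n=0$ and for all large $n$. With canonical purifications the vectors $\theta_n$ from part A converge to $\theta_0$.

Let $x$ be one of $w_1,u_2,\dots,u_m$, and let $x_n$ be its value at $\theta_n$. By (\ref{J}), both $x$ and $J-x$ are sums of QCMI terms. Hence $\liminf_nx_n\geq x_0$ and $\liminf_n(J_n-x_n)\geq J_0-x_0$. It follows that
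$$
0\leq\liminf_n(x_n-x_0)\leq\limsup_n(x_n-x_0)\leq\gamma .
$$
The claim now follows from (\ref{Dc}).\smallskip

C) We first concentrate the jump of $J$ on operators of finite rank and small trace. Let $\psi_n\in\H_{RC}$ and $\theta_n\in\H_{RC'E}$ be the canonical purifications in the definition of $J_n$, and let $g=I(R\!:\!E)$. For a unit vector $\theta$ and a projector $Q$ on $\H_R$ we have
\begin{equation}\label{g}
g[\theta]\leq g[Q\theta]+g[Q^\perp\theta]+3h_2(\|Q^\perp\theta\|^2).
\end{equation}
Indeed, the environment of the pinching by $Q,Q^\perp$ has entropy $h_2(\|Q^\perp\theta\|^2)$. By the chain rule and (P2), the pinching decreases $g$ by at most twice this amount. The upper bound in (\ref{aa}) with $m=2$ then gives (\ref{g}).

Let $Q_j$ be finite rank projectors increasing to $I_R$, and let $p_j=\|Q_j^\perp\theta_0\|^2$, so that $p_j\to0$. For fixed $j$, (P2) shows that $g[Q_j\theta_n]$ tends to the finite number $g[Q_j\theta_0]$, which is at most $J_0$ by (P1). So (\ref{g}) gives
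$$
\limsup_{n\to\infty}g[Q_j^\perp\theta_n]\geq\gamma-3h_2(p_j).
$$
This also holds if $J_0=+\infty$, because then $J_n\to+\infty$. Choose $0<n_1<n_2<\dots$ such that
$$
g[Q_j^\perp\theta_{n_j}]>\min\{\gamma,j\}-3h_2(p_j)-1/j .
$$
By lower semicontinuity, this inequality remains true when $Q_j^\perp$ is replaced by $T_j=Q_l-Q_j$ with $l$ large enough. The operators $\tau_j=(T_j\psi_{n_j})_C$ have finite rank, and $J(\tau_j,\Phi_{n_j})=g[T_j\theta_{n_j}]$. Thus
$$
\tau_j\leq\varrho_{n_j},\qquad\Tr\tau_j\leq\|Q_j^\perp\theta_{n_j}\|^2\to0,\qquad\liminf_{j\to\infty}J(\tau_j,\Phi_{n_j})\geq\gamma .
$$

Let $\tau_j^\pm$ be the extensions of $\tau_j$ given by Lemma \ref{ext} below for the channel $\Phi_{n_j}$. Fix a pure product state $\alpha$ of $A$ and put
$$
\rho^\pm_{n_j}=\alpha\otimes(\varrho_{n_j}-\tau_j)+\tau_j^\pm,\qquad\rho_n^\pm=\alpha\otimes\varrho_n\ \text{ for all other }n\geq0 .
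$$
All these states have finite rank marginals on $A$, so both sequences are admissible. The function $\Dc$ vanishes at operators of the form $\alpha\otimes\varrho$. Hence (\ref{aa}) gives
$$
|D_{n_j}-\Dc(\tau_j^\pm,\Phi_{n_j})|\leq m\,h_2(\Tr\tau_j)\to0 .
$$
By Lemma \ref{ext}, $\limsup_nD_n\geq\gamma$ for $\{\rho_n^+\}$ and $\liminf_nD_n\leq-(m-1)\gamma/2$ for $\{\rho_n^-\}$. Part B turns the first inequality into an equality.
\end{proof}

The two constructions in the next lemma are the quantum one-time pad and measurement in conjugate bases. The second follows an idea of Christandl and Winter \cite{CW2}.

\begin{lemma}\label{ext}
For any positive finite rank operator $\tau$ on $\H_C$ and any channel $\Phi:C\to C'$ there are positive extensions $\tau^\pm$ of $\tau$ to $AC$, with finite rank marginals on $A$, such that
$$
\Dc(\tau^+,\Phi)=J(\tau,\Phi)\qquad\text{and}\qquad\Dc(\tau^-,\Phi)\leq-\tfrac12(m-1)J(\tau,\Phi).
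$$
\end{lemma}

\begin{proof}
By homogeneity we may assume that $\tau$ is a state. Let $\psi\in\H_{RC}$ purify it, with $\dim\H_R=r=\rank\tau$. For a finite-dimensional system $X$ correlated with $C$ put
$$
\ell(X)=I(X\!:\!C)-I(X\!:\!C')=I(X\!:\!E|C').
$$
Then $\ell(R)=J(\tau,\Phi)$, and $\Dc=\ell(A)-\sum_k\ell(A_k)$ by (\ref{Dc}).

To obtain $\tau^+$, apply a uniformly random Weyl unitary to $R$. Give $R$ to $A_1$ and the label of the unitary to $A_2$, and put the other parties in fixed pure states. Each $A_k$ alone is uncorrelated with $C$, so $\ell(A_k)=0$. A controlled unitary on $A_1A_2$ restores $\psi$ and decouples the label, so $\ell(A)=\ell(R)$.

To obtain $\tau^-$, let $X$ be the outcome of measuring $R$ in an eigenbasis of $\psi_R$, and let $Y$ be the outcome of measuring it in the corresponding Fourier basis. The uncertainty relation of \cite{Berta} states that
$$
H(X|C')+H(Y|C')\geq\log r+H(R|C').
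$$
Since $H(X)=H(\psi_R)$ and $H(Y)=\log r$, it can be written as $I(X\!:\!C')+I(Y\!:\!C')\leq I(R\!:\!C')$. In this form it extends to infinite-dimensional $C'$ by (P2). Both measurements leave $C$ in pure states, so $I(X\!:\!C)+I(Y\!:\!C)=2H(\tau)=I(R\!:\!C)$. Therefore $\ell(X)+\ell(Y)\geq\ell(R)$.

Perform the measurement with the larger value $\ell_*$ of $\ell$, and give a copy of the outcome to each party. Then $\ell(A)=\ell(A_k)=\ell_*\geq J(\tau,\Phi)/2$, and $\Dc=-(m-1)\ell_*$.
\end{proof}

\section{Applications}

\subsection{A convergence criterion for QCMI}

Propositions 2 and 3 of \cite{Sh} show that convergence of QCMI is preserved by strongly converging local channels. Theorem \ref{BL} gives a criterion for this convergence, and shows that it is preserved uniformly over $\M_b$.

\begin{corollary}\label{crit}
Let $\rho_n\to\rho_0$ be states with finite QCMI, let $\delta_n=(\sqrt{\rho_n}-\sqrt{\rho_0})^2$, and let $b\geq0$. Then
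$$
\limsup_{n\to\infty}\I(\rho_n)-\I(\rho_0)=\limsup_{n\to\infty}\I(\delta_n)=\limsup_{n\to\infty}\sup_{\Lambda\in\M_b}|\I(\Lambda(\rho_n))-\I(\Lambda(\rho_0))| .
$$
In particular, $\I(\rho_n)\to\I(\rho_0)$ if and only if $\I(\delta_n)\to0$. In this case $\I(\Lambda(\rho_n))\to\I(\Lambda(\rho_0))$ uniformly over $\M_b$.
\end{corollary}

\begin{proof}
The first equality is Theorem \ref{BL} for $f=\I$, with $\eta\to0$. For any $\eta\in(0,1]$ and all large $n$, the same theorem and (\ref{Mb}) give
$$
\sup_{\Lambda\in\M_b}|\I(\Lambda(\rho_n))-\I(\Lambda(\rho_0))|\leq(1+\eta)(\I(\delta_n)+b\Tr\delta_n)+\eta .
$$
So the third quantity does not exceed the second. It is at least the first, because $\id\in\M_b$.
\end{proof}

A different criterion was conjectured in \cite[Section 5.1.1]{Sh}. It asserts that $I(A\!:\!B)_{\rho_n}\to I(A\!:\!B)_{\rho_0}<+\infty$ only if the states have converging extensions to a system $ABE$ along which the entropy of $AE$ or of $BE$ converges to its finite value at the limit. This is false even for a constant sequence. The example uses a symmetry argument from \cite{CW2}.

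\begin{example}
Let $\alpha$ be a state with $H(\alpha)=+\infty$, and let $\Pi$ project onto the symmetric subspace of two copies $A$, $B$ of its space. Put $\rho=c\,\Pi(\alpha\otimes\alpha)$, where $c=2/(1+\Tr\alpha^2)$. Then $\rho\leq2\alpha\otimes\alpha$, so $I(A\!:\!B)_\rho\leq\log2$. Also $\rho_A=c(\alpha+\alpha^2)/2\geq\alpha/2$, so $H(\rho_A)=+\infty$.

Any extension $\hat\rho_{ABE}$ is supported on the range of $\Pi\otimes I_E$. It is therefore invariant under the exchange of $A$ and $B$, and $H(\hat\rho_{AE})=H(\hat\rho_{BE})$. Purify it by a system $F$. Then (\ref{pure}), (P1) and (P2) give
$$
2H(\rho_A)=I(A\!:\!BE)+I(A\!:\!F)\leq I(A\!:\!BE)+I(A\!:\!BF)\leq2H(\hat\rho_{BE})+2H(\hat\rho_{AE}).
$$
So both entropies are infinite for every extension.
\end{example}

\subsection{Optimized correlation measures}

For a nonempty family $\mathfrak L\subseteq\M_b$ and a state $\rho$ with finite QCMI put
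$$
C_{\mathfrak L}(\rho)=\sup_{\Lambda\in\mathfrak L}\I(\Lambda(\rho)),\qquad D_{\mathfrak L}(\rho)=\inf_{\Lambda\in\mathfrak L}\Delta(\rho,\Lambda)=\I(\rho)-C_{\mathfrak L}(\rho).
$$
Lower semicontinuity of each function $\Delta(\cdot,\Lambda)$ does not by itself pass to an infimum over a noncompact family. The uniform relation (\ref{equi}) does.

\begin{corollary}\label{opt}
For any nonempty $\mathfrak L\subseteq\M_b$ the function $D_{\mathfrak L}$ is lower semicontinuous on the set of states with finite QCMI. If $\rho_n\to\rho_0$ and $\I(\rho_n)\to\I(\rho_0)<+\infty$, then $C_{\mathfrak L}(\rho_n)\to C_{\mathfrak L}(\rho_0)$ and $D_{\mathfrak L}(\rho_n)\to D_{\mathfrak L}(\rho_0)$.
\end{corollary}

\begin{proof}
Take the infimum over $\mathfrak L$ in (\ref{equi}) to get the first claim. The second follows from the uniform convergence in Corollary \ref{crit}.
\end{proof}

If $m=2$, $C$ is trivial and $\mathfrak L$ consists of the measurements on one party, then $D_{\mathfrak L}$ is the quantum discord studied in \cite{Disc}. Corollary \ref{opt} applies equally when every party is measured. In that case $C_{\mathfrak L}$ is the largest classical mutual information of local measurement outcomes, and $D_{\mathfrak L}$ is the symmetric discord. It also covers the conditional and multipartite versions of these quantities, and optimization over LOCC protocols whose transcript is given to $C$.

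\end{document}
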